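# Excess Risk Bounds for Multi-Task Learning with Dependent Tasks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tasks that are worth learning together often draw their data from the same people, places or instruments, so their examples are dependent. Yet the standard guarantees for multi-task learning require independent tasks. Maurer [11] studies linear classifiers that share a Hilbert-Schmidt preprocessor. In that model, Tewari [17] bounds the excess risk of empirical risk minimization by the fixed point of a local Rademacher average. Yousefi et al. [19] obtain the sharper form of this result, whose confidence term is of order $1/nm$ for $m$ tasks with $n$ examples each.

Existing Rademacher bounds for dependent data need special structure. Mohri and Rostamizadeh [14] use an ordering in time. Ralaivola and Amini [15] and, for multi-task learning, Shao and Wu [16] give localized bounds that pay for the fractional chromatic number of a dependency graph. That number is at least $m$ once the tasks are all pairwise dependent, however weakly. For examples built from shared independent sources there are tail bounds for a single sum [7] and covering number bounds [18]. Dagan et al. [4] prove learnability under Dobrushin's condition. Their uniform convergence bounds lose only constant factors, but need a stronger condition on logarithmic influences and are not localized.

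We remove the independence assumption from the excess risk theorem of [17, 19]. We keep the convex class, the Lipschitz and strongly convex loss, and the empirical risk minimizer. Theorem 4 applies to any joint law of the examples. The usual bound, with the fixed point computed on the observed sample, is multiplied by at most $\tau^2$ and acquires a remainder. Here $\tau$ is a number of resampling steps, and the remainder measures the dependence left after them. For a remainder of order $\varepsilon$, the factor $\tau^2$ is

- $O(1+(1-\alpha)^{-2}\log_+^2(\alpha/\varepsilon))$ under Dobrushin's condition with coefficient $\alpha<1$;
- $O(\min\{k^2,\,k\log(2d/\varepsilon)\})$ if each example is a function of at most $d$ independent sources and each source enters at most $k$ examples;
- $O(\kappa^2\log^2(3q/\varepsilon))$, at confidence $1-e^{-q}$, for a Gaussian copula with condition number $\kappa$.

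For instance, if every pair of tasks shares a source of its own, we lose a constant where the chromatic number is $m$. The factor $k^2$, and hence $\tau^2$, cannot be improved for empirical risk minimization over convex classes. For independent examples we recover the bound of [19] up to constants, and do not improve it. We do not know whether the logarithm under Dobrushin's condition is needed.

Inputs lie in the unit ball of a separable Hilbert space $H$, and labels in $\{+1,-1\}$. A multi-classifier consists of a symmetric operator $T$ with $\|T\|_{HS}\le t$ and vectors $v_1,\dots,v_m$ of norm at most one. We identify it with $w=(Tv_1,\dots,Tv_m)$, so that it predicts $\langle x,w_l\rangle$ on task $l$. The admissible $w$ form a convex set $\mathcal W\subseteq H^m$, which need not be symmetric.

Put $N=nm$ and index the examples by $a=(i,l)$, with $i\le n$ and $l\le m$. In a sum over $a$, the letter $l$ denotes the task of $a$. The example $Z_a=(x_a,y_a)$ has law $P_l$. Nothing else is assumed about the sample $Z=(Z_a)$.

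Let $J$ be an interval containing $\langle x,w_l\rangle$ for all $l$, all $w\in\mathcal W$ and all inputs $x$ in the support of task $l$. The choice $J=[-t,t]$ always works. We impose the two conditions of [17] on the loss $\phi$, but only on $J$, since they cannot both hold on $\mathbb R$.

**Assumption 1** There is $C>0$ such that, for all labels $y$ and $u,u'\in J$,
$$\frac{\phi(u,y)+\phi(u',y)}2-\phi\Big(\frac{u+u'}2,y\Big)\ge C(u-u')^2 .$$

**Assumption 2** There is $L>0$ such that each $\phi(\cdot,y)$ is $L$-Lipschitz on $J$.

The risk and the empirical risk are
$$R_\phi(w)=\frac1m\sum_{l=1}^m\int\phi(\langle x,w_l\rangle,y)\,dP_l,\qquad \hat R_\phi(w)=\frac1N\sum_a\phi(\langle x_a,w_l\rangle,y_a).$$
We suppose that they have minimizers $w^*$ and $\hat w$ in $\mathcal W$, with $\hat w$ measurable. Set $\hat{\mathcal D}(w)=\frac1N\sum_a\langle x_a,w_l-w_l^*\rangle^2$ and
$$\mathcal R(r)=\mathbb E_\sigma\sup\Big\{\frac1N\sum_a\sigma_a\langle x_a,w_l-w^*_l\rangle:\ w\in\mathcal W,\ \hat{\mathcal D}(w)\le r\Big\},$$
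where the $\sigma_a$ are independent uniform signs. For $\tau\ge1$ define the empirical fixed point
$$\hat r_\tau=\inf\Big\{r>0:\ \frac{\tau L}{2C}\,\mathcal R(r)\le r\Big\}.$$
Shrinking $w$ towards $w^*$ shows that $\mathcal R(r)/\sqrt r$ is non-increasing (see [1]). Hence the defining inequality holds for all $r>\hat r_\tau$, and
$$\hat r_\tau\le\tau^2\hat r_1. \tag{1}$$

As in [19], we use one sign per example. In [17] the $m$ tasks share each sign, and that version of the bound fails even for independent tasks. Take $H=\mathbb R$, all inputs equal to $1$, and $\mathcal W=\{w:\sum_lw_l=0,\ |w_l|\le t\}$. The average with shared signs vanishes. For the squared loss, fair coin labels, $t=n^{-1/2}$ and $m\ge n$, the bound would be $O(n^{-3/2})$, whereas the excess risk is of order $1/n$.

We measure dependence as follows. Write $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$.

**Definition.** Let $\mathcal F$ be a $\sigma$-field for which $Z$ is measurable. A *ladder of length $\tau$* consists of random pairs $(Z^j,\sigma^j)$ and numbers $\theta_j\in[0,1]$ for $1\le j\le\tau$, and $\mathcal F$-measurable probability measures $Q_a^0,\dots,Q_a^\tau$ for each $a$, with two properties.

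1. $Z^j$ has the law of $Z$. The vector $\sigma^j$ is uniform on $\{\pm1\}^N$. It is independent of $Z^j$, and it is independent of $\mathcal F$, though not necessarily of the two together.
2. If $Q_a^{j,\pm}$ is the law of $Z^j_a$ given $\mathcal F$ and $\sigma^j_a=\pm1$, then
$$Q_a^{j-1}=Q_a^{j,-},\qquad Q_a^j=(1-\theta_j)Q_a^{j,-}+\theta_jQ_a^{j,+}.$$

The *defect* of the ladder is the random variable
$$\beta=\frac1N\sum_a\big[\mathrm{TV}(Q_a^0,\delta_{Z_a})+\mathrm{TV}(Q_a^\tau,P_l)\big].$$

Every sample has a ladder of every length. Start from $Z^0=Z$ and let $\mathcal F$ be generated by $Z$. At step $j$, draw fresh signs and keep the examples with sign $-1$. Redraw the others jointly from their conditional law given those kept. For each value of the signs this preserves the law of the sample, which gives property 1. Property 2 holds with $Q_a^0=\delta_{Z_a}$, $\theta_j=1/2$ for $j<\tau$, and $\theta_\tau=1$, because for $j<\tau$ the measure $Q^j_a$ is then the law of $Z^j_a$ given $\mathcal F$. We call this the *resampling ladder*. For independent examples its defect is zero already at $\tau=1$.

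One resampling step is the random split used in transductive bounds [6]. Telescoping along a Gibbs sampler is a device of Chatterjee [3] for concentration inequalities. We combine these ideas with the offset form of localization due to Liang, Rakhlin and Sridharan [10].

## 2 Results for Excess Risk

We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The letters $c,c_1,c_2$ denote positive universal constants, which may change between statements.

**Lemma 1.** *The length of $J$ is at most $L/2C$, and*
$$\hat R_\phi(\hat w)-\hat R_\phi(w^*)+2C\,\hat{\mathcal D}(\hat w)\le0 .$$

*Proof.* The two assumptions give $C(u-u')^2\le L|u-u'|/2$, which is the first claim. The second is the empirical version of Lemma 2 in [17]. Apply Assumption 1 to the predictions of $\hat w$ and $w^*$, average over the sample, and use $\hat R_\phi((\hat w+w^*)/2)\ge\hat R_\phi(\hat w)$. □

We need the contraction principle of Ledoux and Talagrand [9] with an additive term.

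**Lemma 2.** *Let $K\subset\mathbb R^N$ be bounded, let $B:K\to\mathbb R$ be bounded, and let each $\chi_a$ be $\lambda$-Lipschitz with $\chi_a(0)=0$. For convex non-decreasing $\Psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\Psi\Big(\sup_{h\in K}\Big[\sum_a\sigma_a\chi_a(h_a)+B(h)\Big]\Big)\le\mathbb E\,\Psi\Big(\sup_{h\in K}\big[\lambda\langle\sigma,h\rangle+B(h)\big]\Big).$$

*Proof.* We replace one $\chi_a$ at a time. Fix the other signs and absorb their terms into $B$. Put $A_\pm=\sup_h[B(h)\pm\lambda h_a]$. For $h,h'\in K$ let $u=B(h)+\chi_a(h_a)$ and $u'=B(h')-\chi_a(h'_a)$. Then
$$\max(u,u')\le\max(A_+,A_-),\qquad u+u'\le B(h)+B(h')+\lambda|h_a-h'_a|\le A_++A_- .$$
For convex non-decreasing $\Psi$ these imply $\Psi(u)+\Psi(u')\le\Psi(A_+)+\Psi(A_-)$. Take the supremum over $h$ and $h'$. □

**Lemma 3.** *Fix a ladder. Let $g=(g_a)$ be bounded functions of one example, which may be chosen in an $\mathcal F$-measurable way. Put $M_jg=\sum_a\int g_a\,dQ_a^j$. Then*
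$$M_jg-M_{j-1}g=2\theta_j\,\mathbb E\Big[\sum_a\sigma^j_ag_a(Z^j_a)\,\Big|\,\mathcal F\Big], \tag{2}$$
$$M_{j-1}g=\mathbb E\Big[\sum_a(1-\sigma^j_a)g_a(Z^j_a)\,\Big|\,\mathcal F\Big]. \tag{3}$$

*Proof.* Given $\mathcal F$, the function $g_a$ is fixed and $\sigma^j_a$ is a uniform sign. So the conditional mean of $\sigma^j_ag_a(Z^j_a)$ is $\frac12\int g_a\,d(Q_a^{j,+}-Q_a^{j,-})$, and that of $(1-\sigma^j_a)g_a(Z^j_a)$ is $\int g_a\,dQ_a^{j,-}$. Now use property 2. □

Lemma 3 already gives a symmetrization inequality. For a countable class $\mathcal G$ of $[0,1]$-valued $g$, apply (2) to a near maximizer of the left side below and sum over $j$. By property 1,
$$\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_a\big(\mathbb Eg_a(Z_a)-g_a(Z_a)\big)\le2\tau\,\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_a\sigma_ag_a(Z_a)+\mathbb E\beta . \tag{4}$$
To localize it, we spread the quadratic term of Lemma 1 evenly over the $\tau$ steps.

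**Theorem 4.** *Let $\mathcal W$ be convex and let Assumptions 1 and 2 hold. For any joint law of the sample, any ladder of length $\tau$ with defect $\beta$, and any $q\ge1$,*
$$\big\|R_\phi(\hat w)-R_\phi(w^*)\big\|_q\le c_1C\,\|\hat r_\tau\|_q+c_2\frac{L^2}{C}\Big(\frac{\tau^2q}{nm}+\|\beta\|_q\Big).$$

*Proof.* Measure predictions in units of $L/2C$ and losses in units of $L^2/2C$. Then $L=1$, $C=1/2$, and $J$ has length at most one. For $z=(x,y)$ define the $\mathcal F$-measurable functions
$$h_a(z)=\langle x,\hat w_l-w_l^*\rangle,\qquad \Delta_a(z)=\phi(\langle x,\hat w_l\rangle,y)-\phi(\langle x,w^*_l\rangle,y),$$
$$g^j=\Delta+(1-j/\tau)h^2,\qquad 0\le j\le\tau .$$
Since $|\Delta_a|\le|h_a|\le1$, each $g^j_a$ takes values in $[-1,2]$. Lemma 1 says that $\sum_ag^0_a(Z_a)\le0$. Also $\sum_a\int g_a^\tau\,dP_l$ is $N$ times the excess risk. Hence
$$N\big(R_\phi(\hat w)-R_\phi(w^*)\big)\le M_\tau g^\tau-M_0g^0+3N\beta. \tag{5}$$
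By (2) and (3),
$$\begin{aligned}M_jg^j-M_{j-1}g^{j-1}&=M_jg^j-M_{j-1}g^j-\tfrac1\tau M_{j-1}h^2\\&=\mathbb E\Big[\sum_a\Big\{\sigma^j_a\big(2\theta_jg^j_a+\tfrac1\tau h_a^2\big)(Z^j_a)-\tfrac1\tau h_a^2(Z^j_a)\Big\}\,\Big|\,\mathcal F\Big].\end{aligned}$$
Let $Y_j$ be the supremum of the sum inside this expectation when $\hat w$ is replaced by an arbitrary $w\in\mathcal W$. Then $Y_j\ge0$, and $Y_j$ is a function of $(Z^j,\sigma^j)$ only. Summing over $j$ in (5) and using the conditional Jensen inequality, we get
$$N\big\|R_\phi(\hat w)-R_\phi(w^*)\big\|_q\le\sum_{j=1}^\tau\|Y_j\|_q+3N\|\beta\|_q. \tag{6}$$

Condition on $Z^j$. By property 1, the signs $\sigma^j$ are still uniform. The coefficient of $\sigma^j_a$ is a function of the number $h_a(Z^j_a)\in[-1,1]$. This function vanishes at zero and has Lipschitz constant at most $2(1+2)+2=8$. Lemma 2 with $\Psi(u)=u_+^q$ gives $\|Y_j\|_q\le\|Y\|_q$, where
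$$Y=\sup_{u\in K}\Big[8\langle\sigma,u\rangle-\frac{\|u\|^2}\tau\Big],\qquad K=\big\{(\langle x_a,w_l-w_l^*\rangle)_a:w\in\mathcal W\big\},$$
and $\sigma$ is independent of $Z$.

Now fix $Z$. Put $s=N\hat r_\tau+\tau^2q$ and
$$S=\sup\{\langle\sigma,u\rangle:u\in K,\ \|u\|^2\le s\}\ge0.$$
Since $s/N>\hat r_\tau$, we have $\mathbb E_\sigma S\le s/\tau$. As a function of $\sigma$, $S$ is convex and $\sqrt s$-Lipschitz. Therefore $\Pr_\sigma(S\ge\mathbb E_\sigma S+y)\le e^{-y^2/8s}$ for $y>0$ [2, Theorem 6.10]. Using $q\le s/\tau^2$, we obtain
$$(\mathbb E_\sigma S^{2q})^{1/2q}\le s/\tau+c\sqrt{qs}\le(1+c)\,s/\tau .$$
The set $K$ is convex and contains zero. If $u\in K$ and $\|u\|^2=\lambda^2s$ with $\lambda\ge1$, then $\langle\sigma,u\rangle\le\lambda S$. Also $8\lambda S-\lambda^2s/\tau\le16\tau S^2/s$. Thus
$$Y\le8S+16\tau S^2/s,\qquad\text{and so}\qquad(\mathbb E_\sigma Y^q)^{1/q}\le c\,s/\tau .$$
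Taking the $L_q$ norm over $Z$ gives $\tau\|Y\|_q\le c(N\|\hat r_\tau\|_q+\tau^2q)$. Insert this in (6) and restore the units. □

The ladder enters only the analysis, so the learner needs no knowledge of the dependence. We now bound the defect in three models. Each condition is stated for the whole sample. If the $n$ rows $(Z_{(i,1)},\dots,Z_{(i,m)})$ are i.i.d., it is enough to check it for one row.

*Dobrushin's condition* [5] holds with coefficient $\alpha<1$ if the conditional law of each $Z_a$ given the other examples has a version $\mu_a(\cdot\mid z)$ with the following property. There are numbers $\gamma_{ab}\ge0$, with $\sum_{b\ne a}\gamma_{ab}\le\alpha$ for every $a$, such that $\mathrm{TV}(\mu_a(\cdot\mid z),\mu_a(\cdot\mid z'))\le\gamma_{ab}$ whenever $z$ and $z'$ differ only at $b$.

**Lemma 5.** *Under Dobrushin's condition, the resampling ladder satisfies $\beta\le\alpha\big(\frac{1+\alpha}2\big)^{\tau-1}$ almost surely.*

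*Proof.* We use the classical sweeping proof of Dobrushin's uniqueness theorem. For a bounded function $F$ of the sample, let $o_b(F)$ be its largest change when only coordinate $b$ varies, and let $O(F)=\sum_bo_b(F)$. Write $\mu_aF$ for the integral of $F$ over coordinate $a$ against $\mu_a$. Then
$$o_a(\mu_aF)=0,\qquad o_b(\mu_aF)\le o_b(F)+\gamma_{ab}\,o_a(F)\quad(b\ne a). \tag{7}$$

Fix a set $A$ of indices and apply the operators $\mu_a$, $a\in A$, cyclically to $F$. Applying $\mu_a$ changes the current function by at most $o_a$ in the uniform norm, and by (7) it lowers $O$ by at least $(1-\alpha)o_a$. So the iterates converge uniformly to a function $F_A$. This limit does not depend on the coordinates in $A$. Each step preserves the conditional mean given $(Z_b)_{b\notin A}$, so $F_A$ is a version of that conditional mean.

By (7), no step increases $\sum_{b\notin A}o_b+\alpha\sum_{b\in A}o_b$. Hence
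$$O(F_A)\le\sum_{b\notin A}o_b(F)+\alpha\sum_{b\in A}o_b(F). \tag{8}$$
The transition operator of one resampling step averages $F_A$ over a uniform random set $A$. It therefore multiplies $O$ by at most $(1+\alpha)/2$.

Take $F(z)=1_E(z_a)$ for a measurable set $E$. To obtain $Q^\tau_a(E)$, we average $F_A$ over the sets $A\ni a$ and then apply the transition operator $\tau-1$ times. By (8), the resulting function of $Z$ has $O\le\alpha(\frac{1+\alpha}2)^{\tau-1}$. Its mean is $P_l(E)$, and a function differs from its mean by at most $O$. Let $E$ range over a countable generating algebra, and recall that $Q^0_a=\delta_{Z_a}$. □

Together with (4), this gives a Rademacher bound on uniform deviations under Dobrushin's condition alone, at the cost of one logarithm.

We say that the sample has *$(k,d)$-shared sources* if there are finitely many independent random variables $U_e$ such that each $Z_a$ is a function of at most $d$ of them, and each $U_e$ is used by at most $k$ examples. Here a different ladder works better.

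**Lemma 6.** *A sample with $(k,d)$-shared sources has, for each $\tau$, a ladder with $\beta\le2d\,e^{-\tau^2/2k}$. If $\tau\ge k$, this ladder has $\beta=0$.*

*Proof.* Let $\mathcal F$ be generated by $U$. Draw an independent copy $U'$ and independent signs $\sigma$. Let $S_e$ be the sum of the signs of the examples that use source $e$. Build $Z^j$ by retaining $U_e$ when
$$S_e<\tau-2j+1,$$
and substituting $U'_e$ otherwise. Put $\sigma^j=\sigma$ and $\theta_j=1$. For each value of $\sigma$ the mixed sources have the law of $U$, so property 1 holds.

For a source $e$ used by $a$, put $S_{e,a}=S_e-\sigma_a$. Let $Q^j_a$ be the conditional law, given $U$, of example $a$ when $U_e$ is retained exactly if $S_{e,a}<\tau-2j$. The family $(S_{e,a})_e$ is independent of $\sigma_a$. If $\sigma_a=-1$, the rule defining $Z^j_a$ is that of $Q^{j-1}_a$. If $\sigma_a=+1$, it is that of $Q^j_a$. This is property 2.

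At $j=0$, all sources of $a$ are retained unless some $S_{e,a}\ge\tau$. At $j=\tau$, all are replaced unless some $S_{e,a}<-\tau$. By Hoeffding's inequality and a union bound, each exception has probability at most $d\,e^{-\tau^2/2k}$, also conditionally on $U$. Neither can occur if $\tau\ge k$, because $|S_{e,a}|\le k-1$. □

The sample follows a *Gaussian copula with condition number $\kappa$* if $Z_a=F_a(G_a,\zeta_a)$ for some measurable maps $F_a$. Here $G\in\mathbb R^N$ is a centered Gaussian vector with unit variances, whose covariance $\Sigma$ satisfies $\lambda_{\max}/\lambda_{\min}\le\kappa$. The $\zeta_a$ are independent of each other and of $G$. An example is a weak Gaussian factor common to all tasks.

**Lemma 7.** *Such a sample has, for each $\tau$, a ladder with $\|\beta\|_q\le3\sqrt q\,e^{-(\tau-1)/4\kappa}$ for all $q\ge1$.*

*Proof.* Run the resampling ladder on the pairs $(G_a,\zeta_a)$ and apply the maps $F_a$. If $A$ is the redrawn set, then for $v\in\mathbb R^N$,
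$$\operatorname{var}\big(\langle v,G\rangle\mid G_{A^c}\big)=v_A^\top\big((\Sigma^{-1})_{AA}\big)^{-1}v_A\ge\lambda_{\min}\|v_A\|^2 .$$
The mean over $A$ of the right side is at least $\operatorname{var}\langle v,G\rangle/2\kappa$. Conditioning on $G_{A^c}$ maps linear functions of $G$ to linear functions. On average over $A$, it thus multiplies their variance by at most $1-1/2\kappa$.

Given all the signs and $\mathcal F$, the variable $G^\tau_a$ has law $\mathcal N(\xi,1-\rho^2)$, where $\xi$ is a linear function of $G$ with variance $\rho^2$. The last step does not increase variance, and the first $\tau-1$ steps use independent uniform sets. Hence
$$\mathbb E[\rho^2\mid\sigma^\tau_a=1]\le e^{-(\tau-1)/2\kappa}.$$
We have $\mathrm{TV}(\mathcal N(\xi,1-\rho^2),\mathcal N(0,1))\le|\xi|+2\rho^2$. This is trivial for $\rho^2>1/2$. Otherwise it follows from Pinsker's inequality, since the relative entropy is at most $(\xi^2+\rho^4)/2$.

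When $\sigma^\tau_a=1$, the variable $\zeta_a^\tau$ is a fresh copy and adds nothing to the distance. For fixed signs, $\||\xi|+2\rho^2\|_q\le3\sqrt q\,\rho$. Average over the signs and over $a$. □

**Corollary 8.** *Let $\mathcal W$ be convex, let Assumptions 1 and 2 hold, and let $q\ge1$. Choose $\tau$ and $\varepsilon$ from any line of the table that applies to the sample.*

| Sample | $\tau$ | $\varepsilon$ |
|---|---|---|
| independent | $1$ | $0$ |
| Dobrushin coefficient $\alpha<1$ | $1+\lceil\frac2{1-\alpha}\log_+\frac\alpha\varepsilon\rceil$ | any in $(0,1]$ |
| $(k,d)$-shared sources | $k$ | $0$ |
| $(k,d)$-shared sources | $\lceil\sqrt{2k\log(2d/\varepsilon)}\rceil$ | any in $(0,1]$ |
| Gaussian copula, condition number $\kappa$ | $1+\lceil4\kappa\log(3\sqrt q/\varepsilon)\rceil$ | any in $(0,1]$ |

*Then, with probability at least $1-e^{-q}$,*
$$R_\phi(\hat w)-R_\phi(w^*)\le c_1C\,\|\hat r_\tau\|_q+c_2\frac{L^2}C\Big(\frac{\tau^2q}{nm}+\varepsilon\Big),$$
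*where $\|\hat r_\tau\|_q\le\tau^2\|\hat r_1\|_q$.*

*Proof.* In the first line the resampling ladder has no defect. In the others, Lemmas 5, 6 and 7 give $\|\beta\|_q\le\varepsilon$. Apply Theorem 4, inequality (1), and Markov's inequality in the form $\Pr(X>e\|X\|_q)\le e^{-q}$. □

For independent examples, Appendix A shows that $\|\hat r_1\|_q\le c(r^*+L^2q/C^2nm)$, where $r^*$ is the usual distribution-dependent fixed point. The first line of the table therefore gives $c(Cr^*+L^2q/Cnm)$, the bound of [19].

Shared sources inflate the variance of a single sum by at most a factor $k$, so one might expect $k$ in place of $k^2$. The next result shows otherwise.

**Proposition 9.** *Let $p\ge2$, $s\ge1$ and $n\ge1$ be integers, and put $k=ps$ and $m=kp$. There are a convex class $\mathcal W$ and a sample with i.i.d. rows and $(k,p^{2p})$-shared sources such that the following holds for the squared loss on $J=[-1,1]$. We always have $\hat r_1\le1600/kp$, while $R_\phi(\hat w)-R_\phi(w^*)\ge c$ with probability at least $1/2$.*

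*Proof.* Split the tasks into $p^2$ groups of size $s$. For each row $i$ and each set $e$ of $p$ groups, let $U_{i,e}$ be uniform on $\{1,\dots,M\}$, where $M=np^{2p+1}$. An example in row $i$ and group $b$ observes $z=(U_{i,e})_{e\ni b}$ and a private uniform sign $\zeta$. Its input is the element indexed by $(b,z,\zeta)$ of an orthonormal basis, and its label is $+1$. Every function of the input is then linear, and any bounded class can be written with $T$ a multiple of the identity.

For an array $u=(u_e)$ with entries in $\{1,\dots,M\}$, define $D(b,z,u)$ as follows. It is the least size of a set $B$ of at most $p-1$ groups other than $b$ such that
$$z_e\ne u_e\quad\text{for every } e\supseteq B\cup\{b\}.$$
If there is no such set, it is $p$. Thus $D=0$ when $z$ and $u$ disagree on all $e\ni b$, and $D=p$ when they agree on all of them.

The key property is that, for every $u$, the values of $D$ at two groups $b,b'$ in the same row differ by at most one. Indeed, if $B$ works for $b$ and $|B|\le p-2$, then $(B\cup\{b\})\setminus\{b'\}$ works for $b'$. If the value at $b$ is at least $p-1$, the value at $b'$ cannot exceed it by more than one.

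For $n$ arrays $u_1,\dots,u_n$, consider the function $\max_iD(b,z,u_i)/p$. On each task it is nonzero with probability at most $np^{2p}/M=1/p$, so its mean lies in $[0,1/p]$. Subtract this mean, and let $\mathcal G$ be the convex hull of the functions so obtained. Each $f\in\mathcal G$ has mean zero on every task and satisfies $|f|\le1$. Within a row, $f$ is constant on groups and varies by at most $2/p$. Let
$$\mathcal W=\{\lambda(f+2\zeta)/3:\ \lambda\in[0,1],\ f\in\mathcal G\}.$$
This set is convex. The risk of its typical element is at least $1+4\lambda^2/9$, so $w^*=0$ and $R_\phi(w^*)=1$.

All predictions have absolute value between $\lambda/3$ and $\lambda$. Hence $\hat{\mathcal D}\le r$ forces $\lambda\le3\sqrt r$. In each row, write $f$ as its value on the first group plus a remainder. This gives
$$\mathbb E_\sigma\sup_{f\in\mathcal G}\Big|\sum_a\sigma_af(x_a)\Big|\le n\Big(\sqrt m+\frac2p\,p^2\sqrt s\Big)=3n\sqrt m .$$
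The private signs contribute at most $2\sqrt N$, so $\mathcal R(r)\le5\sqrt{r/m}$. With $L=4$ and $C=1/4$ we get $\hat r_1\le1600/m$.

Choosing $u_i=U_i$ for all $i$ gives an $f$ that is at least $1/2$ on the whole sample. With probability at least $1/2$ we have $\sum_a\zeta_a\ge0$. On that event, this $f$ with $\lambda=1/6$ has empirical risk at most $1-\lambda/3+\lambda^2=35/36$. Any element of $\mathcal W$ has empirical risk at least $1-2\lambda$. So every empirical minimizer has $\lambda\ge1/72$, and its excess risk is at least $\frac49\cdot72^{-2}$. □

With $s=1$, the excess risk is of order $k^2(\hat r_1+1/nm)$ or more, although there is a ladder of length $k$ without defect. So the factor $\tau^2$ is optimal. For general $s$, a factor of order $k\log d/\log\log d$ is needed, where $d=p^{2p}$. The example concerns empirical risk minimization, and its class is not symmetric.

It remains to bound the fixed point for the shared preprocessor. The following estimate holds for every sample, so dependence does not affect it. It combines eigenvalue truncation, as in [13, 19], with an operator norm term like that in the global bound of Maurer and Pontil [12].

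**Lemma 10.** *Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Sigma=\frac1N\sum_ax_a\otimes x_a$, padded with zeros. For every integer $p\ge0$,*
$$\mathcal R(r)\le\sqrt{\frac{rp}n}+2t\sqrt{\frac{\hat\lambda_{p+1}}n}+3t\sqrt{\frac1{nm}\sum_{j>p}\hat\lambda_j}\,.$$

*Proof.* Let $X_l:H\to\mathbb R^n$ evaluate a vector on the inputs of task $l$, and let $\sigma_l\in\mathbb R^n$ be the signs of that task. Let $\Pi$ be the projection onto the first $p$ eigenvectors of $\hat\Sigma$, and $\Pi_l$ the projection in $\mathbb R^n$ onto the range of $X_l\Pi$. With $\xi_l=X_l^*(I-\Pi_l)\sigma_l$,
$$\sum_l\langle\sigma_l,X_l(w_l-w_l^*)\rangle=\sum_l\langle\Pi_l\sigma_l,X_l(w_l-w^*_l)\rangle+\sum_l\langle\xi_l,w_l\rangle-\sum_l\langle\xi_l,w^*_l\rangle .$$
The last sum has mean zero. Each $\Pi_l$ has rank at most $p$, so by Cauchy-Schwarz the first sum has expected supremum at most $\sqrt{mp}\sqrt{Nr}$.

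For the middle sum we use the Gaussian averaging behind the little Grothendieck inequality. Let $G$ be a centered Gaussian vector in $H$ with covariance $T^2$, so that $\mathbb E\|G\|\le t$. Then
$$\sum_l\langle\xi_l,Tv_l\rangle\le\sum_l\|T\xi_l\|=\sqrt{\frac\pi2}\,\mathbb E_G\sum_l|\langle G,\xi_l\rangle|\le t\sqrt{\frac\pi2}\sup_{\|u\|\le1}\sum_l|\langle u,\xi_l\rangle| .$$
Given the sample, the $\xi_l$ are independent. Since $(I-\Pi_l)X_l\Pi=0$,
$$\sum_l\mathbb E_\sigma\,\xi_l\otimes\xi_l\preceq N(I-\Pi)\hat\Sigma(I-\Pi).$$
Symmetrization over $l$ and Lemma 2 now yield
$$\begin{aligned}\mathbb E_\sigma\sup_{\|u\|\le1}\sum_l|\langle u,\xi_l\rangle|&\le\sup_{\|u\|\le1}\sum_l\mathbb E_\sigma|\langle u,\xi_l\rangle|+2\Big(\sum_l\mathbb E_\sigma\|\xi_l\|^2\Big)^{1/2}\\&\le\sqrt{mN\hat\lambda_{p+1}}+2\Big(N\sum_{j>p}\hat\lambda_j\Big)^{1/2}.\end{aligned}$$
Add the bounds and divide by $N$. □

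The trace of $\hat\Sigma$ is at most one, so $\hat\lambda_{p+1}\le1/(p+1)$. Taking $p=\lfloor(t^2nC^2/\tau^2L^2)^{1/3}\rfloor$ gives, for every sample,
$$C\hat r_\tau\le c\left[\frac{(\tau L)^{4/3}}{C^{1/3}}\Big(\frac tn\Big)^{2/3}+\frac{\tau Lt}{\sqrt{nm}}\right].$$
For example, assume Dobrushin's condition, fix $L,C,t$ and $\alpha<1$, and take $\varepsilon=1/n$ with $n\ge2$. By Corollary 8, with probability at least $1-e^{-q}$ the excess risk is
$$O\left(\frac{\log^{4/3}n}{n^{2/3}}+\frac{\log n}{\sqrt{nm}}+\frac{q\log^2n}{nm}\right).$$
Thus the price of this dependence does not grow with the number of tasks.

## Appendix A

Suppose that the examples are independent. Let $r^*>0$ satisfy
$$\frac L{2C}\,\mathbb E\sup\Big\{\frac1N\sum_a\sigma_a\langle x_a,w_l-w_l^*\rangle:\ w\in\mathcal W,\ \mathbb E\hat{\mathcal D}(w)\le r^*\Big\}\le r^* .$$
We show that $\|\hat r_1\|_q\le c(r^*+L^2q/C^2N)$, following the comparison of fixed points in [1].

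We use Talagrand's inequality in the form of Klein and Rio [8]. Let $S$ be a countable supremum of sums of independent centered variables in $[-1,1]$, each sum having variance at most $u$. Then
$$\Pr(S\ge\mathbb ES+y)\le\exp\Big(-\frac{y^2}{2u+4\,\mathbb ES+3y}\Big).$$
If $S\ge0$, this implies $\|S\|_q\le c(\mathbb ES+\sqrt{uq}+q)$.

Use the units from the proof of Theorem 4. Write $h=(\langle x_a,w_l-w^*_l\rangle)_a$ and $s=Nr^*$. For $u\ge s$, let
$$A=\sup\big(\mathbb E\|h\|^2-\|h\|^2\big),\qquad B=\mathbb E_\sigma\sup\,\langle\sigma,h\rangle,$$
where both suprema run over the $w\in\mathcal W$ with $\mathbb E\|h\|^2\le u$. Shrinking towards $w^*$ gives $\mathbb EB\le\sqrt{su}$. Symmetrization and Lemma 2 give $\mathbb EA\le4\sqrt{su}$. Talagrand's inequality, together with Jensen's inequality for $B$, bounds both $\|A\|_q$ and $\|B\|_q$ by $c(\sqrt{su}+\sqrt{uq}+q)$.

Take $u=c_1(s+q)$ with $c_1$ large. By Markov's inequality, $A\le u/4$ and $B\le u/4$ with probability at least $1-2e^{-q}$. On this event, $\|h\|^2\le u/4$ implies $\mathbb E\|h\|^2\le u$. Otherwise we could shrink $h$ until $\mathbb E\|h\|^2=u$ and obtain $A\ge3u/4$. Hence $N\mathcal R(u/4N)\le B\le u/4$, and so $N\hat r_1\le u/4$. We have proved that
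$$\Pr\big(N\hat r_1>c_1(s+q)/4\big)\le2e^{-q}\qquad\text{for all }q\ge1 .$$
Integrating this tail gives the claim.
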